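\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{\Large An order-optimal hover controller for the quadrotor with rotor drag using only one accelerometer axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a quadrotor described by the drag-force-enhanced model, with Coriolis terms and rigid-body dynamics, can be held near hover with a single accelerometer axis in the rotor plane and no rate gyro. The motor speeds are bounded. The mass, inertia, drag, angular damping, sensor gain and sensor bias are only known to lie in a compact set. If the disturbances and measurement errors are bounded by a known and sufficiently small~$\delta$, the velocity, tilt and angular velocity are eventually $O(\sqrt\delta)$. This holds from every initial state when the angular damping is positive definite, and semi-globally otherwise. For this model, no controller improves on the order $\sqrt\delta$ in the worst case, even with all six inertial measurements and exact parameters.
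\end{abstract}

\section{Introduction}
A quadrotor that has lost its cameras and its satellite fix should still be able to stop and hover, and the inertial sensors are then its last resort. This raises two questions: which of these sensors are really needed, and how still can the aircraft be held when they are imperfect?

The starting point is the model of Martin and Sala\"un~\cite{MS10}, in which rotor drag makes the in-plane accelerometer signals proportional to the in-plane velocity. Extended Kalman Filters for this model are studied in~\cite{Ab13,Le14}. Martin and Sarras~\cite{MS15} give a semi-global observer for the tilt and the in-plane velocity. They assume perfect sensors and a known drag coefficient, and they drop the Coriolis terms, which they identify as their main source of error.

Hanley and Bretl~\cite{HB16} noticed that the Coriolis terms carry information on the velocity along the thrust axis. Svacha~\cite{Sv19} develops inertial estimation and control with richer aerodynamic models. Riccati observers using some components of the body velocity converge locally when a barometer and a magnetometer are added~\cite{HHS17}, and globally for tilt and velocity under persistent excitation~\cite{NBH26}. All these works rely on a triaxial rate gyro.

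In this paper we answer both questions in closed loop, for the model of~\cite{MS15} with the Coriolis terms restored and Euler's equations added. One uncalibrated in-plane accelerometer axis is enough, even when the parameters of the aircraft are only known to lie in a compact set. For errors of small known size~$\delta$, our controller brings the state within $O(\sqrt\delta)$ of hover. It does so globally if the angular damping is positive definite, and semi-globally otherwise (Theorem~\ref{th:main}). The order $\sqrt\delta$ cannot be improved by adding the five other inertial channels (Theorem~\ref{th:lower}). To our knowledge, both results are new.

The system linearized at hover is not detectable, and the missing information comes precisely from the Coriolis terms. Through them, a torque step makes the second derivative of the measured velocity component jump by an amount proportional to the two unmeasured ones. We use this coupling to identify the aircraft, to estimate the state near hover, and to detect a wrong identification.

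The general tools are classical. Alternating observation and control goes back at least to~\cite{So81,Co94,ST03}, universal inputs to~\cite{So79,Su79}, and switching after a failed test to~\cite{FB86}. Creating measurements by signal injection is the subject of~\cite{Co16}, and the conflict between probing and regulation is that of dual control; see~\cite{Sa25} for a recent study. The work here is to prove global identifiability from one signal, to quantify what a weak probe reveals, and to obtain a basin of attraction that is the whole state space for a fixed $\delta>0$.

Section~\ref{sec:models} gives the model and proves its observability. Section~\ref{sec:open} constructs three open-loop maneuvers, and section~\ref{sec:lin} studies weak probing at hover. The controller is presented and analyzed in section~\ref{sec:ctrl}, and the lower bound in section~\ref{sec:lower}.

\section{Models}\label{sec:models}

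\subsection{The drag-force-enhanced rigid-body model}
Let $V=(u,v,w)$ be the velocity, $\eta\in S^2$ the direction of gravity and $\Omega=(p,q,r)$ the angular velocity, all in body axes. With $(e_1,e_2,e_3)$ the canonical basis, the model is
\begin{align}
\dot V&=V\times\Omega+g\eta-c\,(u,v,0)-\tfrac Tm e_3+d_V,\label{eq:V}\\
\dot\eta&=\eta\times\Omega,\label{eq:eta}\\
J\dot\Omega&=J\Omega\times\Omega-D\Omega+\tau+d_\Omega.\label{eq:Om}
\end{align}
Here $m$ is the mass, $J$ the inertia, $D$ the angular damping, and $d_V,d_\Omega$ are disturbances. We write $K:=J^{-1}$. The state is $x=(V,\eta,\Omega)$, and hover is $x_h=(0,e_3,0)$. Position and heading do not affect the inertial measurements and are not controlled.

The inputs are the motor speeds $\omega_1,\dots,\omega_4\in[\omega_l,\omega_u]$, where $0<\omega_l<\omega_u$. The thrust and torque $(T,\tau)$ are a known invertible linear function of $(\omega_1^2,\dots,\omega_4^2)$, with $T=k_T\sum\omega_i^2$ and with $\tau=0$ for equal speeds. As in~\cite{MS15}, the drag coefficient is
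\[
c=\frac\lambda m\,\sigma,\qquad \sigma:=\sum_{i=1}^4\omega_i.
\]
It lies between $c_l:=4\lambda\omega_l/m$ and $c_u:=4\lambda\omega_u/m$. Since $\sigma$ is not affine in the $\omega_i^2$, the functions $1,\sigma,T,\tau_1,\tau_2,\tau_3$ of the input are linearly independent. For given $T$, the sum $\sigma$ is maximal at $\tau=0$, so
\begin{equation}\label{eq:sigma}
\sigma=2\sqrt{T/k_T}+O(|\tau|^2).
\end{equation}

\subsection{Measurement and assumptions}
The specific acceleration at the center of mass is
\[
(a_x,a_y,a_z)=(-cu,-cv,-T/m)+d_V.
\]
Our controller reads only the scalar signal
\begin{equation}\label{eq:y}
y=ka_x+b+d_y,
\end{equation}
where the gain $k$ and the bias $b$ are constant. The parameter $\theta=(m,\lambda,J,D,k,b)$ is unknown. It lies in a known compact set~$\Theta$, on which:
\begin{itemize}
\item $\lambda>0$ and $k\ne0$;
\item $4k_T\omega_l^2<mg<4k_T\omega_u^2$, so that hover is feasible;
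\item $J$ is symmetric positive definite and $S:=\frac12(\tr J)I-J$ is positive semidefinite, as for any rigid body;
\item $D$ is symmetric positive semidefinite, possibly zero.
\end{itemize}
The errors have \emph{size $\delta$} if the components of $d_V,d_\Omega,d_y$ are measurable functions bounded by $\delta$ at all times. The constants in $O(\cdot)$ are uniform over $\Theta$ and independent of $\delta$ and of the probing amplitude $\eps$ introduced below.

Taking scalar products of \eqref{eq:V} with $V$ and of \eqref{eq:Om} with $\Omega$ gives, for any input and $\delta\le1$,
\begin{equation}\label{eq:growth}
|x(t)|=O(1+|x(0)|+t).
\end{equation}

\subsection{Observability}
Let $\cZ$ be the analytic manifold of all $\zeta=(x,\theta)$ with $m,\lambda>0$, $k\neq0$, $J$ symmetric positive definite and $D$ symmetric. Set the errors to zero and append $\dot\theta=0$. Each constant input then defines a complete analytic vector field on~$\cZ$.

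Two points of $\cZ$ are \emph{indistinguishable} if they give the same output for every right-continuous piecewise constant input. A tangent vector is \emph{invisible} if the corresponding first variation of the output vanishes for every such input.

\begin{lemma}\label{lem:obs}
Indistinguishable points are equal, and invisible vectors are zero.
\end{lemma}

\begin{proof}
Let $\cA$ be the set of smooth functions on $\cZ$ that agree on indistinguishable points and whose differentials vanish on invisible vectors. Smooth functions of elements of $\cA$ belong to~$\cA$. We must show that $\cA$ contains all the components of~$\zeta$.

Call a vector field \emph{good} if differentiation along it maps $\cA$ into itself. Lie brackets of good fields are good, and so are their combinations with coefficients in~$\cA$. The forward flow of a constant input preserves indistinguishable pairs and invisible vectors, so its generator is good. This generator is
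\[
F_0+\sigma F_d-\frac Tm\,\partial_w+(K\tau)\cdot\partial_\Omega,
\]
where $F_d=-\frac\lambda m(u\partial_u+v\partial_v)$ and $F_0$ does not depend on the input. By linear independence, $F_0$, $F_d$, $\frac1m\partial_w$ and $(K\tau)\cdot\partial_\Omega$ are good, the last for every fixed $\tau\in\Rset^3$. Likewise, $y=b-\sigma\kappa u$ with $\kappa:=k\lambda/m$ gives $b,\kappa u\in\cA$.

We first recover the inertia. Fix $\tau$ and put $\alpha=K\tau$. Suppose $\ell\cdot V\in\cA$, where the vector $\ell$ depends only on~$\theta$. Applying $\frac1m\partial_w$ gives $\ell_3/m\in\cA$. Applying $F_0$ and then $\alpha\cdot\partial_\Omega$ gives $(\alpha\times\ell)\cdot V\in\cA$. Start from $\ell=\kappa e_1$ and use
\[
\alpha\times\bigl(\alpha\times(\alpha\times\ell)\bigr)=-|\alpha|^2\,\alpha\times\ell.
\]
It follows that, for every $\tau$, the set $\cA$ contains
\[
L(\tau):=\frac\kappa m(K\tau)_2\quad\text{and}\quad |K\tau|^2L(\tau).
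\]
Hence it contains the coefficients of these two polynomials in~$\tau$. The coefficient $\kappa K_{22}/m$ of $\tau_2$ in $L$ never vanishes. Polynomial division in $\tau_2$ therefore shows that the entries of $K^2$ are in~$\cA$. So are those of its positive square root $K$, and so is $\kappa/m$.

The fields $\partial_p,\partial_q,\partial_r$ are thus good. Applying the last two to $F_0(\kappa u)$ shows that all components of $\kappa V$ are in~$\cA$. The fields
\[
\bigl[\tfrac1m\partial_w,[\partial_p,F_0]\bigr]=\tfrac1m\partial_v,\qquad
\bigl[\tfrac1m\partial_w,[\partial_q,F_0]\bigr]=-\tfrac1m\partial_u
\]
are good as well. Applying them to
\[
F_0(\kappa V)=\kappa V\times\Omega+g\kappa\eta
\]
yields $\frac\kappa m\,e_j\times\Omega$ for $j=1,2$. This gives $\Omega$, and then $\kappa\eta$. The constraint $|\eta|=1$ gives $|\kappa|$, hence $m=|\kappa|/|\kappa/m|$, and then $\kappa$, $V$ and~$\eta$.

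Finally, $\partial_u(F_du)=-\lambda/m$ gives $\lambda$ and~$k$. The function $F_0\Omega$ gives $D\Omega$, whose derivatives in $\Omega$ give~$D$.
\end{proof}

\section{Three open-loop maneuvers}\label{sec:open}
The first maneuver identifies the state and the parameters. Its construction follows the universal-input argument of~\cite{So79,Su79}, applied also to tangent vectors.

\begin{lemma}\label{lem:id}
For every compact set $\cX$ of states, there are a piecewise constant input of finite duration and finitely many sampling times with the following property. If $\zeta=(x(0),\theta)\in\cX\times\Theta$ and the errors have size $\delta\le1$, every least-squares fit $\hat\zeta\in\cX\times\Theta$ of the error-free model to the samples of $y$ satisfies $|\hat\zeta-\zeta|=O(\delta)$.
\end{lemma}

\begin{proof}
By Frisch's theorem~\cite{Fr67}, the ring of germs of real-analytic functions along a compact cube is Noetherian. Consequently, for any sequence of real-analytic functions on a manifold, the common zeros in a given compact set are those of finitely many of the functions.

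Given an input and sampling times, let $Y(\zeta)$ be the vector of error-free samples. It is analytic on~$\cZ$. Consider the pairs of points of $\cX\times\Theta$ on which $Y$ agrees, together with the unit tangent vectors to $\cZ$ at points of $\cX\times\Theta$ on which $dY$ vanishes.

Suppose this set contains a pair of distinct points or a unit vector. The flow is a diffeomorphism, so the pair is still distinct, or the vector still nonzero, at the end of the input. By Lemma~\ref{lem:obs}, we can remove it from the set by extending the input and adding one sample. By the Noetherian property, this process stops after finitely many steps.

Then $Y$ is injective on $\cX\times\Theta$, with injective differential there. By compactness, $|\zeta-\zeta'|=O(|Y(\zeta)-Y(\zeta')|)$ on that set. By Gronwall's inequality the actual samples are $Y(\zeta)+O(\delta)$, so $Y(\hat\zeta)-Y(\zeta)=O(\delta)$.
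\end{proof}

The second maneuver steers a known state to hover.

\begin{lemma}\label{lem:steer}
For every compact $\cX$ there is a time $t_s$ such that, for each $(x(0),\theta)\in\cX\times\Theta$, some admissible input steers the error-free model to $x(t_s)=x_h$.
\end{lemma}

\begin{proof}
Take $T=mg$ and $\tau=-\mu\Omega/|\Omega|$ with $\mu>0$ small. The derivative of $\frac12\Omega\cdot J\Omega$ is at most $-\mu|\Omega|$, so $\Omega$ vanishes in finite time. A slow rest-to-rest rotation, which needs arbitrarily little torque, then gives $\eta=e_3$. With $\tau=0$, a small thrust offset brings $w$ to zero, and $u,v$ decay exponentially. Thus every state can be steered arbitrarily close to~$x_h$.

The linearization at hover, written in \eqref{eq:lin} below, is controllable. By the inverse function theorem and compactness of $\Theta$, a fixed open neighborhood of $x_h$ can be steered to $x_h$ in unit time for all $\theta\in\Theta$. An input that reaches this neighborhood also does so from nearby $(x(0),\theta)$. A finite cover of $\cX\times\Theta$ gives a common time, since the model can wait at hover.
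\end{proof}

The third maneuver, needed only for the global result, uses no measurement. A steady tumble lets the rotor drag dissipate all three components of the velocity.

\begin{lemma}\label{lem:diss}
Assume $D$ is positive definite on~$\Theta$. There are a constant input, a compact set $\cX_0$ and constants $\delta_1,C_0>0$ such that, for all $\theta\in\Theta$, all $x(0)$ and errors of size~$\delta_1$,
\[
x(t)\in\cX_0\quad\text{for all }t\ge C_0\log(2+|x(0)|).
\]
\end{lemma}

\begin{proof}
Take a mid-range thrust and $\tau=\mu e_1$, with $\mu>0$ small and fixed. By the implicit function theorem, the error-free equation \eqref{eq:Om} has an equilibrium $\Omega_*=\mu D^{-1}e_1+O(\mu^2)$. Its first component $p_*$ is positive. The difference $\Delta=\Omega-\Omega_*$ satisfies
\[
\tfrac12\tfrac d{dt}(\Delta\cdot J\Delta)=-\Delta\cdot D\Delta+\Delta\cdot(J\Delta\times\Omega_*)+\Delta\cdot d_\Omega.
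\]
For small $\mu$ the first term dominates the second, so $\Delta$ converges exponentially to a ball of radius $O(\delta_1)$.

The linear system $\dot V=V\times\Omega_*-c\,(u,v,0)$ is exponentially stable. Indeed, $\frac d{dt}|V|^2=-2c(u^2+v^2)$, and $u\equiv v\equiv0$ forces $wp_*=0$. By compactness, it has quadratic Lyapunov functions with bounds uniform over~$\Theta$. These tolerate the additional term $V\times\Delta$ when $|\Delta|$ is below a fixed threshold.

If $\delta_1$ is small, $|\Delta|$ stays below this threshold after a time $O(\log(2+|x(0)|))$. Until then $V$ obeys~\eqref{eq:growth}. The other terms in \eqref{eq:V} are bounded, so $V$ afterwards converges exponentially to a fixed ball.
\end{proof}

\section{Linearized system and weak probing}\label{sec:lin}
Near hover we use the coordinates $z=(V,\eta_1,\eta_2,\Omega)\in\Rset^8$. With $\bar c$ the value of $c$ at hover, the linearized system is
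\begin{equation}\label{eq:lin}
\begin{aligned}
\dot u&=g\eta_1-\bar cu, & \dot\eta_1&=-q,\\
\dot v&=g\eta_2-\bar cv, & \dot\eta_2&=p,\\
\dot w&=g-T/m,\quad & \dot\Omega&=-KD\Omega+K\tau,
\end{aligned}
\end{equation}
with output $b-k\bar cu$. The mode $w$ is never detectable, and for $D=0$ five of the eight directions are unobservable.

We probe with three unit pulses about each axis. Define $\tau_p$ on $[0,19)$ by
\[
\tau_p(t)=e_i\quad\text{if }t\in[2j-1,2j),\ \ 3i-2\le j\le3i,
\]
for $i=1,2,3$ and integer $j$, and by $\tau_p(t)=0$ otherwise. Each axis has six switching times.

Let $\mathcal Y_\eps(z)\in L^2(0,19)$ be the output of the error-free nonlinear model started at $z$, under the input $T=mg$, $\tau=\eps\tau_p$. Let $M_\eps:=d\mathcal Y_\eps(0)$.

\begin{lemma}\label{lem:probe}
There are $\gamma,\eps_0>0$ such that
\[
\|M_\eps z\|_{L^2}\ge\gamma\,\eps\,|z|
\]
for all $z\in\Rset^8$, $0<\eps\le\eps_0$ and $\theta\in\Theta$.
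\end{lemma}

The following elementary fact is used here and in the next section.

\smallskip\noindent
(E) \emph{Let $f$ be a linear output of $\dot\xi=A\xi$, where $A$ is constant, has fixed dimension and lies in a fixed bounded set. On a fixed interval, $f$ and each of its derivatives are bounded by constants times $\|f\|_{L^2}$.}
\smallskip

Indeed, by the Cayley--Hamilton theorem, $f$ solves a monic scalar equation with bounded constant coefficients. The $L^2$ norm of a solution is a norm on its initial data, and depends continuously on the coefficients.

\begin{proof}
In this proof, $(u,v,w,\eta_1,\eta_2,\Omega)$ denotes the solution of \eqref{eq:lin} from $z$ with $T=mg$, $\tau=0$. Tildes denote the solution from $0$ with $T=mg$, $\tau=\tau_p$; in particular $\tilde w=0$.

By \eqref{eq:sigma}, $c=\bar c+O(\eps^2)$ during the probing. The nonlinear trajectory from $0$ is therefore $\eps\tilde z+O(\eps^2)$. Expanding the variational equation along it gives
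\[
M_\eps z=-k\bar c\,(u+\eps U)+O(\eps^2|z|),
\]
where $U,H\in\Rset$ and $Q\in\Rset^3$ start from zero and solve
\begin{equation}\label{eq:second}
\begin{aligned}
\dot U&=gH-\bar cU+v\tilde r+\tilde vr-w\tilde q,\\
\dot H&=-Q_2+\eta_2\tilde r+\tilde\eta_2r,\\
\dot Q&=-KDQ+K(J\Omega\times\tilde\Omega+J\tilde\Omega\times\Omega).
\end{aligned}
\end{equation}

Suppose the lemma is false. Then there are $\eps_n\to0$, $\theta_n\to\theta\in\Theta$ and unit vectors $z_n\to z$ with $u_n/\eps_n+U_n\to0$ in~$L^2$. Since $U_n\to U$, the limit satisfies $u\equiv0$, hence $\eta_1\equiv q\equiv0$. By (E), each derivative of $u_n/\eps_n$ is bounded uniformly in~$n$. So $U$ is $C^\infty$ across the switching times. We show this is impossible.

Write $[\cdot]$ for the jump at a switching time of axis~$i$. Then $[\dot{\tilde\Omega}]=\alpha:=\pm Ke_i$, and \eqref{eq:second} gives
\[
0=[\ddot U]=\pm(K_{3i}v-K_{2i}w).
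\]
The function $K_{3i}v-K_{2i}w$ solves the scalar equation with characteristic polynomial $s(s+\bar c)\det(sI+KD)$. The five roots are real, because $KD$ is similar to a symmetric matrix. By Rolle's theorem, a nonzero solution has at most four zeros. Ours has six, so it vanishes identically. This holds for $i=1,2,3$, and $K$ is invertible. Hence $v\equiv w\equiv0$, and then $\eta_2\equiv p\equiv0$.

Only the yaw rate is left: $\Omega=re_3$, and $r$ never vanishes since $z\ne0$. Set $\beta:=Ke_2$, and define $n\in\Rset^3$ by
\[
n\cdot\alpha=\beta\cdot(Je_3\times\alpha+J\alpha\times e_3)\quad\text{for all }\alpha.
\]
At a switching time, $[\tilde\eta_2^{(2)}]=\alpha_1$, $[\tilde v^{(3)}]=g\alpha_1$ and $[Q_2^{(2)}]=r\,n\cdot\alpha$, while the lower derivatives are continuous. Thus $[H^{(3)}]=r(\alpha_1-n\cdot\alpha)$ and
\[
0=[U^{(4)}]=gr\,(2e_1-n)\cdot\alpha.
\]
The vectors $Ke_i$ span $\Rset^3$, so $n=2e_1$.

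It remains to see that no rigid body has this property. We have $n=\beta\times Je_3+J(e_3\times\beta)$. For symmetric $J$,
\[
J(e_3\times\beta)=(\tr J)\,e_3\times\beta-Je_3\times\beta-e_3\times J\beta.
\]
Since $J\beta=e_2$, this gives $n=e_1+2Se_3\times\beta$. So $n=2e_1$ means $Se_3\times\beta=\frac12e_1$, which implies
\[
\beta_1=0,\qquad S_{23}\beta_3-S_{33}\beta_2=\tfrac12.
\]
As $J=(\tr S)I-S$, the second row of $J\beta=e_2$ reads $(S_{11}+S_{33})\beta_2-S_{23}\beta_3=1$. Adding the two relations gives $S_{11}\beta_2=\frac32$. On the other hand, $S$ is positive semidefinite and $\beta_1=0$, so
\[
0<\beta_2=\beta\cdot J\beta=(\tr S)|\beta|^2-\beta\cdot S\beta\ge S_{11}\beta_2^2.
\]
Thus $S_{11}\beta_2\le1$, a contradiction.
\end{proof}

\section{A hover controller}\label{sec:ctrl}
The controller is given $\Theta$, the error bound $\delta$ and a compact set~$\cX$. Its probing amplitude is
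\[
\eps:=3C_1\sqrt\delta.
\]
The constant $C_1\ge1$, and the constant $C_2$ below, are fixed in the proof and do not depend on~$\delta$.

The \emph{basic controller} has three stages.
\begin{enumerate}
\item Run the experiment of Lemma~\ref{lem:id} and compute the fit $(\hat x(0),\hat\theta)$. All later computations use the parameter~$\hat\theta$.
\item Propagate $\hat x(0)$ to the end of the experiment, and apply the input of Lemma~\ref{lem:steer} for that state.
\item Repeat the following cycle, written in its own time $t\in[0,21)$.
\begin{itemize}
\item On $[0,19)$, apply $T=\hat mg$, $\tau=\eps\tau_p$. Estimate the state at $t=0$ by linear least squares:
\[
\hat z=M_\eps^\dagger\bigl(y-\mathcal Y_\eps(0)\bigr).
\]
\item On $[19,20)$, apply $T=\hat mg+\eps$, $\tau=0$.
\item On $[20,21)$, apply the minimum-energy correction to $(\hat mg,0)$ for which the solution of \eqref{eq:lin} started at $\hat z$ at $t=0$ vanishes at $t=21$.
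\end{itemize}
\end{enumerate}

The \emph{supervised controller} takes for $\cX$ the set $\cX_0$ of Lemma~\ref{lem:diss}, and proceeds by attempts. An attempt starting at time $t_0$ applies the constant input of Lemma~\ref{lem:diss} for a duration $t_0+1$, and then runs the basic controller. At $t=20$ in each cycle, it tests that $|\hat z|\le\eps$ and that
\begin{equation}\label{eq:test}
|y(t)-\hat y(t)|\le C_2\eps^2\quad\text{for }0\le t<20
\end{equation}
for the output $\hat y$ of some solution of \eqref{eq:lin}, with the applied input and an initial state of norm at most~$\eps$. If the test fails, a new attempt starts.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:V}--\eqref{eq:Om} with the single measurement \eqref{eq:y}, under the assumptions of section~\ref{sec:models}.

(i) For every compact $\cX$ there are $\delta_0,C,t_*>0$ such that, for $0<\delta\le\delta_0$, the basic controller ensures
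\[
|x(t)-x_h|\le C\sqrt\delta\quad\text{for all }t\ge t_*,
\]
for all $x(0)\in\cX$, $\theta\in\Theta$ and errors of size~$\delta$.

(ii) Assume $D$ is positive definite on~$\Theta$. There are $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$, the supervised controller makes finitely many attempts and ensures
\[
\limsup_{t\to\infty}|x(t)-x_h|\le C\sqrt\delta
\]
for every initial state, all $\theta\in\Theta$ and errors of size~$\delta$.

In both cases the motor speeds remain in $[\omega_l,\omega_u]$.
\end{theorem}

\begin{remark}
In (ii), neither the controller nor $\delta_0,C$ depend on the initial state. The aircraft may start upside down, with any velocity and any spin. The bias $b$ need not be small, and the sign of $k$ need not be known.
\end{remark}

\begin{proof}
\emph{Part (i).} By Lemma~\ref{lem:id}, the errors on $x(0)$ and $\theta$ are $O(\delta)$. The propagated estimate lies in a fixed compact set, so stages 1 and 2 have a fixed total duration~$t_*$. By Gronwall's inequality, they end with $|x-x_h|=O(\delta)$. As long as the state remains bounded, the true system is the model with parameter $\hat\theta$ and errors of size $O(\delta)$.

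Consider a cycle starting from $z$, for the moment with any small $\eps$ such that $|z|\le\eps$ and $\delta\le\eps^2$. On $[0,19)$,
\[
y=\mathcal Y_\eps(0)+M_\eps z+O(\delta+|z|^2).
\]
Lemma~\ref{lem:probe}, applied at $\hat\theta\in\Theta$, gives
\begin{equation}\label{eq:est}
|\hat z-z|\le C_1\frac{\delta+|z|^2}\eps
\end{equation}
for some $C_1\ge1$.

If also $|\hat z|\le\eps$, the state and the input stay within $O(\eps)$ of their hover values during the cycle. In particular the input is admissible, and the state differs by $O(\eps^2)$ from the solution of \eqref{eq:lin} started at~$z$. After increasing $C_1$, the state $z^+$ at the end of the cycle satisfies
\begin{equation}\label{eq:next}
|z^+|\le C_1\Bigl(\frac{\delta+|z|^2}\eps+\eps^2\Bigr).
\end{equation}
Moreover, the output of that linear solution satisfies \eqref{eq:test} for some constant~$C_2$. This fixes $C_1$ and~$C_2$.

Now take $\eps=3C_1\sqrt\delta$ and suppose $|z|\le\sqrt\delta$. Then \eqref{eq:est} gives $|\hat z|\le\frac53\sqrt\delta\le\eps$, and \eqref{eq:next} gives
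\[
|z^+|\le\tfrac23\sqrt\delta+9C_1^3\delta\le\sqrt\delta
\]
for small~$\delta$. The first cycle starts with $|z|=O(\delta)\le\sqrt\delta$. By induction every cycle starts with $|z|\le\sqrt\delta$, so $|x-x_h|=O(\sqrt\delta)$ after~$t_*$. This proves (i), and shows that all these cycles pass the test.

\emph{Part (ii): the attempts stop.} By \eqref{eq:growth}, we have $t_0+1\ge C_0\log(2+|x(t_0)|)$ for all large~$t_0$. By Lemma~\ref{lem:diss}, an attempt starting that late enters stage 1 in~$\cX_0$. By part (i), it never fails a test. Each attempt lasts at least one unit of time, so there is a last one.

The last attempt may, however, have entered stage 1 outside~$\cX_0$. Its estimate $\hat\theta\in\Theta$ may then be completely wrong. We show that passing the tests forces the aircraft to be near hover regardless.

In cycles that pass the test, the input is $(\hat mg,0)+O(\eps)$. Since
\[
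\tfrac12\tfrac d{dt}(\Omega\cdot J\Omega)=-\Omega\cdot D\Omega+\Omega\cdot(\tau+d_\Omega),
\]
we eventually have $\Omega=O(\eps)$, with a constant independent of the initial state. Consider any later cycle, in its own time, and set $N:=1+|V(0)|$. No bound on $N$ is assumed, and the constants below do not depend on it.

\emph{Expansion over the cycle.} Let $c_0$ be the true drag coefficient for the input $(\hat mg,0)$. By \eqref{eq:sigma}, $c=c_0+O(\eps^2)$ on $[0,19)$. Put $\eta^0:=\eta(0)$. With the true parameters and the true initial values, define
\begin{align*}
\dot V^0&=g\eta^0-c_0(u^0,v^0,0)-\tfrac{\hat m}mg\,e_3,\\
\dot\Omega^1&=-KD\Omega^1+\eps K\tau_p,\\
\dot\eta_1^1&=r^1\eta_2^0-q^1\eta_3^0,\\
\dot u^1&=v^0r^1-w^0q^1+g\eta_1^1-c_0u^1.
\end{align*}
On $[0,19)$ we have $V=O(N)$ and $\eta=\eta^0+O(\eps)$. Comparing with \eqref{eq:V}--\eqref{eq:Om} and using $\delta\le\eps^2$, we obtain successively
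\begin{align*}
V&=V^0+O(\eps N),&\Omega&=\Omega^1+O(\eps^2),\\
\eta_1&=\eta_1^1+O(\eps^2),&u&=u^1+O(\eps^2N).
\end{align*}
The test \eqref{eq:test} therefore gives, on $[0,19]$ by continuity,
\begin{equation}\label{eq:res}
f:=b-kc_0u^1-\hat y=O(\eps^2N).
\end{equation}

\emph{The thrust step bounds $u$.} At $t=19$ the drag coefficient becomes $c_1$, where $c_1-c_0$ is at least a positive constant times~$\eps$. The test at that instant gives
\[
b-kc_1u(19)-\hat y(19)=O(\eps^2).
\]
Subtracting \eqref{eq:res} yields $u(19)=O(\eps N)$. Since $\hat y$ varies by only $O(\eps)$, \eqref{eq:res} extends this bound to $[0,19]$. Hence $u^0=O(\eps N)$ there.

\emph{The torque steps bound $v$ and $w$.} On each unit interval, $\tau_p$ is constant. There the components of $V^0$ and $\Omega^1$, the constant $1$, and their pairwise products solve a linear time-invariant system with a bounded matrix. Appending $\eta_1^1$, $u^1$ and the system that generates $\hat y$, we see that (E) applies to~$f$. So $\ddot f=O(\eps^2N)$ on each unit interval.

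The function $\hat y$ is $C^2$, whatever $\hat\theta$ may be. At a switching time of axis~$i$, therefore,
\[
[\ddot f]=\mp kc_0\,\eps\,(K_{3i}v^0-K_{2i}w^0).
\]
So $K_{3i}v^0-K_{2i}w^0=O(\eps N)$ at six fixed times. This function lies in the span of $1,t,e^{-c_0t}$, where three values determine it, uniformly for $c_0$ in its compact range. The bound thus holds on $[0,19]$ for $i=1,2,3$. Hence $v^0,w^0=O(\eps N)$.

\emph{End of the proof.} We have shown $N-1=O(\eps N)$. For small $\delta$ this forces $N\le2$, so $V^0=O(\eps)$ on $[0,19]$. Integrating the equation for $V^0$ gives
\[
\eta^0=\tfrac{\hat m}m\,e_3+O(\eps).
\]
As $|\eta^0|=1$ and $\hat m/m>0$, it follows that $\hat m/m=1+O(\eps)$ and $\eta^0=e_3+O(\eps)$. The cycle thus starts within $O(\eps)$ of hover, with an input within $O(\eps)$ of the true hover input. So $|x-x_h|=O(\eps)=O(\sqrt\delta)$ throughout the cycle.
\end{proof}

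\begin{remark}
The cycle of stage 3 is an explicit periodic law, affine in the measurement. The capture is much less explicit: the experiment of Lemma~\ref{lem:id} comes from a finiteness argument, and the fit is a nonconvex problem. The constants have not been evaluated numerically, and the altitude lost during the capture may be large.
\end{remark}

\section{Optimality of the accuracy}\label{sec:lower}
We now give the controller the exact parameters, the initial state, and all six inertial channels $a_x,a_y,a_z,p,q,r$. Each channel has an additive error bounded by~$\delta$. The controller is any deterministic causal law with admissible motor speeds, for which the error-free closed loop has a solution on $[0,\infty)$.

Fix $\theta$, the initial state and $\delta>0$. Let
\[
\nu:=\limsup_{t\to\infty}\sqrt{p^2+q^2}
\]
be the residual rocking rate in the error-free run. Let $E$ be the supremum of $\limsup_{t\to\infty}|x-x_h|$ over all closed-loop runs with errors of size~$\delta$.

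\begin{theorem}\label{th:lower}
If $\nu=0$, then $E=\infty$. If $0<\nu<c_u$, then $\nu E\ge(\omega_l/\omega_u)\,\delta$. In all cases,
\[
E\ge\min\Bigl\{c_u,\ \sqrt{\omega_l\delta/\omega_u}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Suppose $\nu<c_u$. Take $\nu'\in(\nu,c_u)$, and a time $t_1$ after which $\sqrt{p^2+q^2}\le\nu'$ in the error-free run. Set $W:=c_l\delta/(c_u\nu')$. Let $\varphi$ vanish until $t_1$, increase to $W$ with slope $\delta(1-\nu'/c_u)$, and then remain constant. Along the error-free run, solve from zero
\[
\dot\xi_1=\xi_2r-\varphi q-c\,\xi_1,\qquad
\dot\xi_2=\varphi p-\xi_1r-c\,\xi_2.
\]
Then $\frac d{dt}|\xi|\le W\nu'-c_l|\xi|$ almost everywhere, so $|\xi|\le\delta/c_u$. Consequently $d:=\dot\varphi-\xi_1q+\xi_2p$ satisfies $|d|\le\delta$.

The two velocities $V\pm(\xi_1,\xi_2,\varphi)$ solve \eqref{eq:V} with the same $\eta$, $\Omega$ and motor speeds, and with $d_V=\pm d\,e_3$. Their specific accelerations differ from the error-free one by $\pm(-c\xi_1,-c\xi_2,d)$. Each component is bounded by $\delta$, so measurement errors can cancel it. The controller then receives the same signals as in the error-free run, and both are closed-loop runs.

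Their values of $w$ eventually differ by $2W$, so $E\ge W$. Let $\nu'\downarrow\nu$ and use $c_l/c_u=\omega_l/\omega_u$ to get the first two claims. The last one follows because $E\ge\nu$.
\end{proof}

\begin{remark}
Permanent probing is thus unavoidable. A controller that comes to rest when there are no errors has infinite worst-case error for every $\delta>0$. The proof leaves $\eta$ and $\Omega$ unchanged, so perfect gyros and a perfect attitude sensor would not help. It does rely on the absence of drag along the thrust axis, which is a feature of the model in~\cite{MS15}.
\end{remark}

\begin{corollary}
Let $\cX$ be a compact set containing the two states $(0,\pm e_3,0)$, and choose any subset of the six inertial channels. If the subset contains $a_x$ or $a_y$, the best worst-case asymptotic distance to hover over $\cX\times\Theta$ is of exact order $\sqrt\delta$ as $\delta\to0$. Otherwise it is at least $\sqrt2$, even without errors.
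\end{corollary}

\begin{proof}
The first case follows from Theorems~\ref{th:main}(i) and~\ref{th:lower}, after a quarter turn of the body axes if necessary. In the second case, the error-free measurements do not depend on $(V,\eta)$. The two initial states then produce the same $\Omega(t)$, and their vectors $\eta(t)$ remain opposite. We conclude with $|\eta-e_3|^2+|\eta+e_3|^2=4$.
\end{proof}

\section{Conclusion}
Within the drag-force-enhanced model, one uncalibrated in-plane accelerometer axis can hold an uncertain quadrotor near hover. For small errors of known size $\delta$, it achieves the order $\sqrt\delta$, which is also the best possible with the complete inertial unit. The result is global when the angular damping is positive definite, and semi-global otherwise. We have not settled whether it remains global without angular damping, and the model leaves out motor lag and velocity-dependent aerodynamic torques.

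\end{document}
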